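# A PATHWISE SQUARE-ROOT LAW FOR REBALANCING ON SHIFTED UNIFORM GRIDS

Claude

*Autonomous unpublished manuscript*

We ask how little the choice of trading dates can matter on a single price path. We first construct a 1/2-Hölder path of unit quadratic variation whose realized variance is within $C/\sqrt n$ of its limit on every grid of mesh $1/n$, however the grid is shifted. This shows that a convergence hypothesis used by Cross and Barron for discretely traded universal portfolios can be satisfied, although diffusions violate it almost surely. We then prove that the order cannot be improved. On any path with positive quadratic variation that is Hölder of every order below 1/2, there are infinitely many $n$ for which two shifts of the grid give realized variances differing at some time by at least a constant times $1/\sqrt n$. The same holds for the log wealth of the half cash, half stock portfolio. Neither result uses a stochastic model.

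KEY WORDS: universal portfolios, discrete rebalancing, pathwise quadratic variation, discrepancy

## 1. INTRODUCTION

Two investors each keep half of their wealth in the same stock by rebalancing $n$ times a month at equal intervals. They differ only in that the trading dates of one fall a little after those of the other. If the price is a diffusion, their log wealths will differ by an amount of order $n^{-1/2}$. Practitioners call such differences rebalance timing luck (Hoffstein, Sibears, and Faber 2019). Now imagine that we may draw the price path ourselves, provided we give it a prescribed volatility. How small can we make the difference, for all frequencies at once?

The question is raised by the work of Cross and Barron (2003). They extend the universal portfolios of Cover (1991) and Jamshidian (1992) to past-dependent target classes, assuming only path properties. Their theorem on discrete trading requires realized covariance on the grid $\{k/n\}$ to lie within a constant times $n^{-1/2}$ of its limit for *every* $n$. They give no example of such a path, and diffusions do not supply one (Proposition 2.1). It is therefore unclear whether any volatile path qualifies. It is equally unclear whether some path does far better, since along one nested sequence of grids the error can vanish altogether.

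We have two results. Theorem 3.1 gives a 1/2-Hölder path whose error is at most $C/\sqrt n$ for all frequencies, shifts, and times. Theorem 4.1 shows that for every path that is Hölder of all orders below 1/2,

$$\limsup_{n\to\infty}\sqrt n\,D_n\ \ge\ c\,K_1 .\tag{1.1}$$

Here $K_1$ is the quadratic variation, $D_n$ is the largest change in realized variance caused by shifting the grid of mesh $1/n$, and $c>0$ is absolute. The lower bound needs the shifts. It applies to grids with a common generic origin, but we do not prove it for an origin fixed in advance.

By way of background, pathwise quadratic variation goes back to Föllmer (1981). Paths with prescribed variation along a refining sequence of partitions are constructed by Schied (2016), Mishura and Schied (2016), and Cont and Das (2022). The closest work is that of Cont and Das (2023) and Cont (2026) on conditions under which the limit does not depend on the partitions. Their examples include Brownian paths and 1/2-Hölder series with random signs, treated by concentration inequalities. Sharp lower bounds for discretization error are known in semimartingale models (Fukasawa 2014; Gobet and Landon 2014). We know of no earlier path attaining $n^{-1/2}$ on all uniform grids, and of no earlier lower bound of this order for every path in a Hölder class.

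Our model is the discrepancy of arithmetic progressions, where Roth (1964) proved a lower bound by Fourier analysis and Matoušek and Spencer (1996) matched it. Our construction combines the curve of Kiesswetter (1966) with the partial coloring method of Beck (1981) and Spencer (1985). The new difficulty in both directions is that realized variance is quadratic in the path.

## 2. PRELIMINARIES

Consider cash and one stock over the period $[0,1]$. Let $Z$ be the continuous log price, with $Z_t=Z_0$ for $t<0$. The grid with frequency $n\in\{1,2,\dots\}$ and origin $s\in\mathbb R$ consists of the dates $t_k=s+k/n$, $k\in\mathbb Z$. For $0\le t\le1$ put $r_k=Z_{t_{k+1}\wedge t}-Z_{t_k\wedge t}$. The realized variance and the wealth of the constant rebalanced portfolio $b$ are

$$K_t^{n,s}=\sum_k r_k^2,\qquad W_t^{n,s}(b)=\prod_k\,(1-b+be^{r_k}).$$

We write $K_t=\lim_n K_t^{n,0}$ when the limit exists. Throughout, $C$ denotes an absolute constant that may change from line to line.

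DEFINITION 2.1. The path $Z$ is *regular* if it is Hölder continuous of every order below 1/2. Its *spread* at frequency $n$ and its *quarticity* are

$$D_n=\sup_{t,s,s'}\big|K_t^{n,s}-K_t^{n,s'}\big|,\qquad Q=\limsup_{h\downarrow0}\ h^{-2}\int_0^{1-h}(Z_{t+h}-Z_t)^4\,dt .$$

Since $\log\frac{1+e^r}{2}=\frac r2+\frac{r^2}{8}+O(r^4)$, a regular path satisfies

$$\log W_t^{n,s}(\tfrac12)=\tfrac12(Z_t-Z_0)+\tfrac18K_t^{n,s}+o(n^{-1/2})\tag{2.1}$$

uniformly in $s$ and $t$. Thus $D_n/8$ measures the largest gap between our two investors.

### 2.1. Path Conditions

The following are conditions 1 and 4 of Cross and Barron (2003, Section 5.1.1), written for log prices. For some constant $L_0$ and all $1\le k\le n$:

1. $|Z_{k/n}-Z_{(k-1)/n}|\le L_0(1+\log n)/\sqrt n$.
2. $|K^{n,0}_{k/n}-K_{k/n}|\le L_0/\sqrt n$.

With several stocks, $r_k^2$ becomes $r_kr_k'$ and absolute values become norms. Their other conditions concern the sizes and ranks of drifts, covariances, and side information matrices, and we do not discuss them.

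By dyadic chaining, a continuous path satisfying condition 1 is regular. Condition 2 excludes the usual models.

PROPOSITION 2.1. *Let $dZ=a\,dt+\sigma\,dB$, where $B$ is a Brownian motion and $a,\sigma$ are adapted and càdlàg. Almost surely on $\{\int_0^1\sigma^2dt>0\}$, condition 2 fails for every $L_0$.*

*Proof.* The variables $X_n=\sqrt n\,(K_1^{n,0}-\int_0^1\sigma^2)$ converge stably in law to $X=(2\int_0^1\sigma^4)^{1/2}N$, with $N$ an independent standard normal (Jacod and Protter 2012, Theorem 5.4.2). For an integer $L_0$, let $A$ be the event that $\int_0^1\sigma^2>0$ and $\sup_n|X_n|\le L_0$. Stable convergence gives $P(A)\le P(A\cap\{|X|\le L_0\})$. The right side is smaller than $P(A)$ unless $P(A)=0$. □

## 3. A PATH THAT SATISFIES THE CONDITIONS

### 3.1. Construction and Analysis

THEOREM 3.1. *There is a path $f$ on $[0,1]$ with $|f(t)-f(t')|\le24|t-t'|^{1/2}$ whose realized variance satisfies*

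$$|K_t^{n,s}-t|\le C/\sqrt n\qquad\text{for all } n,\ s,\ t .$$

We assemble $f$ from short pieces, working from fine scales to coarse ones. When finished pieces are joined, the change in realized variance is linear in their relative signs. Linear expressions can be balanced with the next two lemmas, which are proved in the Appendix.

LEMMA 3.1. *Let $v_i$ be countably many vectors in $\mathbb R^P$, with weights $w_i\ge1$ such that $\sum_i1/w_i\le P$. Then some $x\in\{-1,1\}^P$ satisfies, for all $i$,*

$$|x\cdot v_i|\le C\|v_i\|_\infty\,\big(P\,|\mathrm{supp}\,v_i|\big)^{1/4}\sqrt{\log 2w_i}.$$

LEMMA 3.2. *Let $P$ be a power of 4, and put $h_n=\min(1/P,1/n)$ and $\kappa_n=\max(n/P,P/n)$. Suppose that the vectors $v(n,s)\in\mathbb R^P$, for $n\ge1$ and $0\le s<1/n$, satisfy*

$$\|v(n,s)\|_\infty\le h_n,\qquad\|v(n,s)-v(n,s')\|_\infty\le\sqrt{h_n|s-s'|}.$$

*Then some $x\in\{-1,1\}^P$ satisfies $|\sum_{p\le q}x_pv_p(n,s)|\le Cn^{-1/2}\kappa_n^{-1/4}$ for all $n,s,q$.*

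*Proof of Theorem 3.1.* Call the intervals $[(p-1)4^{-l},p4^{-l}]\subset[0,1]$ the blocks of level $l$. Fix a depth $d$. To each block $I$ of level at most $d$ we attach a continuous function $f_I$ that equals 0 to the left of $I$ and $\sqrt{|I|}$ to the right. At level $d$ it is linear on $I$. For a larger block with quarters $I_1,\dots,I_4$, put

$$f_I=\sum_{a=1}^4\sigma_af_{I_a},\qquad(\sigma_1,\dots,\sigma_4)=\pm(1,\ x_I,\ y_I,\ -x_Iy_I),$$

where $x_I,y_I\in\{-1,1\}$ are to be chosen. The four signs have product $-1$. We take the overall sign so that exactly one is negative, which gives the total increment $\sqrt{|I|}$.

By induction $|f_I|\le3\sqrt{|I|}$. Hence $f_I$ oscillates by at most $6\sqrt{|J|}$ on any block $J$ of level at most $d$. An interval of length between $4^{-l-1}$ and $4^{-l}$ meets the interiors of at most two blocks of level $l$, and slopes never exceed $2^d$. So every $f_I$ is 1/2-Hölder with constant 24, whatever the signs.

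Fix a grid, with $0\le s<1/n$. Let $\langle g,g'\rangle$ be the sum over its cells of the products of the increments of $g$ and $g'$, and put $z_{ab}=\langle f_{I_a},f_{I_b}\rangle$. Then

$$\langle f_I,f_I\rangle-\sum_a\langle f_{I_a},f_{I_a}\rangle=2x_I(z_{12}-z_{34})+2y_I\big(z_{13}-z_{24}+x_I(z_{23}-z_{14})\big).\tag{3.1}$$

Choose the signs for the levels $l=d-1,\dots,0$ in turn, with $P=4^l$. When we reach level $l$, its numbers $z_{ab}$ are already determined. For $a\ne b$ at most one cell contributes to $z_{ab}$. Therefore $|z_{ab}|\le Ch_n$, and moving the origin from $s$ to $s'$ changes $z_{ab}$ by at most $C\sqrt{h_n|s-s'|}$.

After dividing by a constant, apply Lemma 3.2 once to choose the $x_I$ and then again to choose the $y_I$. The sum of (3.1) over any initial run of blocks of level $l$ is then at most $Cn^{-1/2}\kappa_n^{-1/4}$ in absolute value.

Identity (3.1) also holds for the stopped functions $f_I(\cdot\wedge t)$. Blocks to the left of $t$ contribute as before, and blocks to the right contribute nothing. The block containing $t$ contributes at most $Ch_n\le C(n\kappa_n)^{-1/2}$.

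At level $d$, a stopped function has realized variance between 0 and $|I|$. The value is $|I|$ if $I\subset[0,t]$ has no grid point in its interior, and 0 if $I$ lies to the right of $t$. Telescoping over levels, we obtain for $f_{[0,1]}$

$$|K^{n,s}_t-t|\le Cn^{-1/2}\sum_{l\ge0}\max(n4^{-l},4^l/n)^{-1/4}+(n+2)4^{-d}.$$

The sum is bounded uniformly in $n$. By the Arzelà–Ascoli theorem the functions $f_{[0,1]}$ have a uniform limit along some sequence $d\to\infty$. This limit is the required path. □

### 3.2. Several Stocks and Periods

COROLLARY 3.1. *Let $\boldsymbol\mu_\tau\in\mathbb R^m$ and positive semidefinite $m\times m$ matrices $\mathbf K_\tau$, $\tau=1,2,\dots$, be bounded sequences. There is a continuous log price path for $m$ stocks that has drift $\boldsymbol\mu_\tau$ and limiting covariance $\mathbf K_\tau$ in period $\tau$, and satisfies both path conditions in every period with one constant $L_0$.*

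*Proof.* Let $\mathbf f$ start at 0. Let its $i$th coordinate have $\sqrt m$ times the increments of $f$ on $[(i-1)/m,i/m]$ and be constant elsewhere. Realized covariances between different coordinates are $O(1/n)$. By Theorem 3.1, the realized covariance matrix is within $O(n^{-1/2})$ of a limit that equals the identity at $t=1$. Put

$$\mathbf Z_{\tau-1+t}-\mathbf Z_{\tau-1}=\mathbf K_\tau^{1/2}\mathbf f(t)+t\big(\boldsymbol\mu_\tau-\mathbf K_\tau^{1/2}\mathbf f(1)\big),\qquad 0\le t\le1 .$$

All increments over cells are $O(n^{-1/2})$. The linear term therefore changes realized covariance by $O(n\cdot n^{-1/2}\cdot n^{-1})=O(n^{-1/2})$. □

## 4. A LOWER BOUND FOR EVERY REGULAR PATH

### 4.1. Main Theorem

THEOREM 4.1. *There is an absolute constant $c>0$ such that every regular path satisfies*

$$\limsup_{n\to\infty}\sqrt n\,D_n\ge c\sqrt Q .$$

*If $K_1$ exists, the left side is also at least $cK_1$.*

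Quarticity thus bounds the error from below on each path, much as it determines the variance in the central limit theorem. There are two immediate consequences.

COROLLARY 4.1. *Let $Z$ be regular. Suppose that $K_t$ exists for all $t$ and that $K_1>0$.*

*(i) The half cash, half stock portfolio satisfies*

$$\limsup_{n\to\infty}\sqrt n\,\sup_{t,s,s'}\log\frac{W_t^{n,s}(1/2)}{W_t^{n,s'}(1/2)}\ge\frac{cK_1}{8}.$$

*(ii) For every origin $s$ outside a set of first Baire category,*

$$\limsup_{n\to\infty}\sqrt n\,\sup_t|K_t^{n,s}-K_t|\ge cK_1/3 .$$

*Proof.* Part (i) follows from (2.1). For (ii), let $A_N$ be the closed set of origins $s$ such that $\sup_t|K^{n,s}_t-K_t|\le cK_1/(3\sqrt n)$ for all $n\ge N$. The grid has period $1/n$ in $s$. If $A_N$ contained an interval, the bound would therefore hold for all origins once $n$ is large. This would give $\limsup\sqrt nD_n\le2cK_1/3$, contrary to the theorem. So each $A_N$ is nowhere dense. □

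For the path of Theorem 3.1 the left sides of (i) and (ii) are finite, so both have the right order.

### 4.2. Reduction to a Single Scale

Write $e(x)=e^{2\pi ix}$ and $\hat g(\xi)=\int g(t)e(-\xi t)\,dt$. The *spectrum* of $g$ is the support of $\hat g$. Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals 1 on $[-1,1]$, and vanishes outside $[-2,2]$. For dyadic $M\in2^{\mathbb Z}$ define

$$\widehat{g_{\le M}}(\xi)=\chi(\xi/M)\hat g(\xi),\qquad g_{>M}=g-g_{\le M},\qquad g_M=g_{\le M}-g_{\le M/2}.$$

Thus $g_M$ has spectrum in $\{M/2\le|\xi|\le2M\}$, and $g_1=\phi*g$ for an even Schwartz function $\phi$ of integral zero. Put $G^g_u(t)=(g(t+u)-g(t))^2$.

From now on $f$ denotes the continuous extension of $Z|_{[0,1]}$ that is linear on $[-1,0]$ and $[1,2]$ and zero outside $[-1,2]$. A small spread makes $\widehat{G^f_u}(\eta)$ small whenever $u\eta$ is an integer.

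LEMMA 4.1. *If $Z$ is regular and $D=\limsup\sqrt nD_n<\infty$, then*

$$\limsup_{\eta\to\infty}\ \sup_{j\in\mathbb Z\setminus\{0\}}\ j^{-4}\eta^{3/2}\big|\widehat{G^f_{j/\eta}}(\eta)\big|\le CD .$$

The heart of the matter is that these coefficients cannot all be small.

PROPOSITION 4.1. *Let $\beta=10^{-4}$. There is an $\varepsilon>0$ such that no continuous, compactly supported, real function $F$ satisfies both*

$$\|F_1\|_4=1,\qquad\|F_M\|_4\le M^{-1/2}\max(M,1/M)^\beta\quad\text{for all dyadic }M,\tag{4.1}$$

$$\big|\widehat{G^F_{j/\eta}}(\eta)\big|\le\varepsilon j^4\quad\text{for all }j\in\mathbb Z\text{ and }\eta\ge1/8 .\tag{4.2}$$

Both statements are proved in the Appendix. The proof of the proposition draws two conflicting conclusions from (4.2). The first is that, wherever $F$ oscillates at unit scale, it carries almost no quadratic variation at much finer scales. The second is that, for a real function, variation at unit scale must persist at finer scales in the same region.

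*Proof of Theorem 4.1.* We may assume $D<\infty$. Put $a(M)=M^{1/2}\|f_M\|_4$ and $a^*=\limsup_{M\to\infty}a(M)$. Regularity gives $a(M)=O(M^{\beta/2})$, and $a$ is bounded for $M\le1$.

Suppose $0<a_0<a^*$, and take a large $N_0$ with $a(N_0)\ge a_0$. As in the method of Pólya peaks, let $N$ maximize $a(M)\exp(-\beta|\log(M/N_0)|)$. Then

$$a(N)\ge a_0,\qquad a(MN)\le a(N)\max(M,1/M)^\beta .$$

Moreover $N\to\infty$ as $N_0\to\infty$, because $a_0\le a(N)(N/N_0)^\beta$ when $N\le N_0$.

The function $F(t)=N^{1/4}f(t/N)/a(N)$ satisfies (4.1). By Lemma 4.1, uniformly for $\eta\ge1/8$,

$$\big|\widehat{G^F_{j/\eta}}(\eta)\big|=\frac{N^{3/2}}{a(N)^2}\big|\widehat{G^f_{j/(N\eta)}}(N\eta)\big|\le\frac{CD+o(1)}{a_0^2}\,j^4 .$$

Proposition 4.1 forces $CD\ge\varepsilon a_0^2$. Hence $(a^*)^2\le CD$.

Next, $\|f(\cdot+h)-f\|_4\le C\sum_M\min(1,Mh)M^{-1/2}a(M)$. Dividing by $\sqrt h$ and letting $h\downarrow0$ gives $Q^{1/4}\le Ca^*$, which proves the first assertion.

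Finally, suppose $K_1$ exists. Since $D_n\to0$,

$$n\int_0^{1-1/n}(Z_{t+1/n}-Z_t)^2dt=n\int_0^{1/n}K_1^{n,s}\,ds+o(1)\longrightarrow K_1 .$$

The Cauchy–Schwarz inequality now gives $K_1^2\le Q$. □

## 5. CONCLUSION

The convergence rate assumed by Cross and Barron is attained by paths with any prescribed bounded drifts and covariances, though not by diffusions. Among regular paths of positive quadratic variation it is also the best rate that can hold for all origins of the grid. On no such path is rebalance timing luck uniformly of smaller order than $n^{-1/2}$.

The lower bound has three limits. It holds for infinitely many frequencies, and we have not shown that it holds for all large ones. It assumes Hölder regularity. It also leaves open whether a path tailored to the single origin $s=0$ can beat $n^{-1/2}$ on the grids $\{k/n\}$.

## APPENDIX: PROOFS

### A.1 Proofs of Lemmas 3.1 and 3.2

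We use the partial coloring lemma of Lovett and Meka (2015; Theorem 4 of the arXiv version), with its approximation parameter sent to zero. Let $x^0\in[-1,1]^p$, and let finitely many vectors $v_i\in\mathbb R^p$ and numbers $\lambda_i\ge0$ satisfy $\sum e^{-\lambda_i^2/16}\le p/16$. Then some $x\in[-1,1]^p$ has at least $p/2$ coordinates equal to $\pm1$ and satisfies $|(x-x^0)\cdot v_i|\le\lambda_i\|v_i\|_2$ for all $i$.

*Proof of Lemma 3.1.* There are finitely many sign vectors, so it suffices to treat finite families. Start from 0 and apply the partial coloring lemma repeatedly to the $p$ coordinates not yet equal to $\pm1$, with $\lambda_i^2=16\log(16w_iP/p)$. The restriction of $v_i$ to these coordinates has Euclidean norm at most $\|v_i\|_\infty(p\,|\mathrm{supp}\,v_i|)^{1/4}$. Also $\lambda_i\le C(P/p)^{1/8}\sqrt{\log2w_i}$. Since $p$ at least halves at each step, the errors sum to the stated bound. □

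*Proof of Lemma 3.2.* Given $n$ and $s$, let $s_i$ be the largest multiple of $4^{-i}h_n$ not exceeding $s$. Then $v(n,s)$ is the sum of $v(n,s_0)$ and the differences $v(n,s_i)-v(n,s_{i-1})$, $i\ge1$. The term of index $i$ has sup norm at most $2^{1-i}h_n$. It is determined by $s_i$, so it takes at most $2\cdot4^i/(nh_n)$ values.

Restrict each of these vectors to each of the $2^l$ dyadic intervals of $\{1,\dots,P\}$ of length $2^{-l}P$. Give the restriction the weight $16\kappa_n^2\,8^i4^l$. The reciprocals of the weights sum to at most

$$\frac12\sum_n\frac1{nh_n\kappa_n^2}=\frac12\sum_{n\le P}\frac nP+\frac12\sum_{n>P}\frac{P^2}{n^2}\le P .$$

Apply Lemma 3.1. The set $\{1,\dots,q\}$ is a disjoint union of dyadic intervals of distinct lengths, so

$$\Big|\sum_{p\le q}x_pv_p(n,s)\Big|\le Ch_n\sqrt P\sum_{i,l\ge0}2^{-i-l/4}\sqrt{\log(32\kappa_n^28^i4^l)}\le Ch_n\sqrt{P\log2\kappa_n}.$$

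It remains to note that $h_n\sqrt P=(n\kappa_n)^{-1/2}$. □

### A.2 Proof of Lemma 4.1

Write $G_u=G_u^f$. In this proof the constants in $O(\cdot)$ may depend on $f$. Since $|\hat G_{-u}|=|\hat G_u|$, we may take $j\ge1$. If $j\ge\eta^{2/5}$, the bound $\hat G_u=O(1)$ suffices.

Otherwise let $n$ be the integer nearest to $\eta/j$. Then $n\to\infty$ with $\eta$, uniformly in $j$, and $\eta=jn+\nu$ with $|\nu|\le j/2$. For $0\le\theta\le1$, let $V_\theta(t)$ be the sum of $G_{1/n}((k+\theta)/n)$ over those $k$ with $(k+\theta)/n\le t$. Because $\int_0^1e(-j\theta)\,d\theta=0$,

$$\hat G_{1/n}(\eta)=\frac1n\int_0^1e(-j\theta)\int_{[-2,2]}e(-\nu t)\,d(V_\theta-V_0)(t)\,d\theta .$$

Cells outside $[0,1]$ contribute $O(1/n)$ in all to $V_\theta$, and any single cell contributes $O(n^{-4/5})$. Hence $|V_\theta-V_0|\le D_n+O(n^{-4/5})$. Integration by parts gives

$$|\hat G_{1/n}(\eta)|\le Cjn^{-3/2}(D+o(1)).$$

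We must still replace $1/n$ by $u=j/\eta$, where $|u-1/n|\le n^{-2}$. Write $G_u-G_{1/n}=pq$ with

$$p=f(\cdot+u)-f(\cdot+1/n),\qquad q=f(\cdot+u)+f(\cdot+1/n)-2f.$$

Then $|\hat p(\xi)|\le Cn^{-8/5}|\xi|^{4/5}|\hat f(\xi)|$ and $|\hat q|\le4|\hat f|$. Regularity gives $|\xi|^{2/5}\hat f\in L^2$ and $\|q\|_2=O(n^{-2/5})$. Using $|\xi|^{2/5}\le|\eta-\xi|^{2/5}+\eta^{2/5}$ and the Cauchy–Schwarz inequality,

$$|(\hat p*\hat q)(\eta)|=O\big(n^{-8/5}(1+\eta^{2/5}n^{-2/5})\big)=O(jn^{-8/5}).$$

The lemma follows because $\eta\le2jn$. □

### A.3 Proof of Proposition 4.1

Suppose that $F$ satisfies (4.1) and (4.2), and write $G_u=G_u^F$. We use dyadic parameters $2^{10}\le U\le L$, choosing first $U$, then $L$, and then $\varepsilon$. Here $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $F$, when the other parameters are fixed. By (4.1),

$$\|F_{>V}\|_4\le CV^{-1/2+\beta}\qquad(V\ge1/64).\tag{A.1}$$

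Fix an even function $\omega$ with spectrum in $[-1,1]$ such that $\omega(0)=1$ and $\omega(u)$ is comparable to $(1+|u|)^{-10}$. To obtain one, convolve $(1+|u|)^{-10}$ with a nonnegative even Schwartz function having that spectrum, and normalize. Define

$$[g,h]_U(t,t')=\omega\big((t-t')/U\big)\,g(t)h(t').$$

Its Fourier transform is

$$\widehat{[g,h]_U}(\xi,\xi')=\int U\hat\omega(U\nu)\,\hat g(\xi-\nu)\,\hat h(\xi'+\nu)\,d\nu,\tag{A.2}$$

which involves only frequencies within $1/U$ of $\xi$ and $\xi'$. We have $\|[g,h]_U\|_2\le C\|g\|_2\|h\|_2$ and, by the Cauchy–Schwarz inequality,

$$\|[g,h]_U\|_2+U^{-1}\big\|(t-t')[g,h]_U\big\|_2\le CU^{1/2}\|g\|_4\|h\|_4 .\tag{A.3}$$

In the frequency plane write $\eta=\xi+\xi'$. Define

$$S^r(\xi,\xi')=(\xi_r,\xi_r')=(\xi+r\eta,\ \xi'-r\eta),\qquad\mathcal S_RY=\sum_{|r|\le R}Y\circ S^r .$$

The maps $S^r$ preserve area and $\eta$. The images of the open positive quadrant $\mathbb R_+^2$ are disjoint, and for $r\ne0$ they lie in $\{\xi\xi'<0\}$. On $\mathbb R^2_+$, for $r\ne0$,

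$$|\xi_r|\ge\xi',\qquad|\xi_r'|\ge\xi,\qquad(|r|-1)\eta\le|\xi_r|,|\xi_r'|\le(|r|+1)\eta .\tag{A.4}$$

The sums of $1/|\xi_r\xi_r'|$ over $r>0$ and $r<0$ telescope to $1/(\eta\xi)$ and $1/(\eta\xi')$. Hence

$$\sum_{r\ne0}\frac1{|\xi_r\xi_r'|}=\frac1{\xi\xi'} .\tag{A.5}$$

Finally, Poisson summation and Parseval's identity give

$$\int_0^\eta|\mathcal S_\infty\hat H(\xi,\eta-\xi)|^2d\xi=\frac1\eta\sum_{j\in\mathbb Z}\Big|\int H(t+j/\eta,t)\,e(-\eta t)\,dt\Big|^2 .\tag{A.6}$$

In each use below, $\hat H(\xi,\eta-\xi)$ is integrable in $\xi$, and the inner integral on the right is continuous in the lag $j/\eta$.

LEMMA A.1. *(i) For fixed $X$, the function $\mathcal S_\infty\widehat{[F,F]_U}$ has norm $o(1)$ in $L^2([1/16,X]^2)$.*

*(ii) Let $g$ be $F$ or any $F_{>M}$, and let $R\ge2$ and $X\ge1/8$. Then*

$$\big\|(\mathcal S_\infty-\mathcal S_R)\widehat{[g,g]_U}\big\|_{L^2(\mathbb R_+^2\cap\{\eta\ge X\})}\le CU^{1/2}R^{-1/4}X^{-1+2\beta}.$$

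*The same holds with $L$ in place of $U$.*

*Proof.* For (i), take $H=\omega((t-t')/U)(F(t)-F(t'))^2$. By (4.2) and the decay of $\omega$, the right side of (A.6) is $o(1)$ uniformly for $1/8\le\eta\le2X$. The terms of $H$ containing $F(t)^2$ and $F(t')^2$ have spectrum in $\{\min(|\xi|,|\xi'|)\le1/U\}$. By (A.4), $\mathcal S_\infty\hat H=-2\mathcal S_\infty\widehat{[F,F]_U}$ on the square in question.

For (ii), consider the terms with $R'<|r|\le2R'$, where $R'\ge2$. Both frequencies are at least $R'X/2$ in absolute value. By (A.2) we may replace $g$ by $g_{>V}$, with $V$ dyadic in $(R'X/16,R'X/8]$. The sets $S^r\mathbb R_+^2$ are disjoint. So the Cauchy–Schwarz inequality, (A.1), and (A.3) bound the norm of the sum of these terms by $C(R'U)^{1/2}(R'X)^{-1+2\beta}$. Now sum over $R'=R,2R,4R,\dots$. □

The next lemma says that fine scales are weak wherever the unit scale is active.

LEMMA A.2. *Let $M\ge1/32$. If $\varepsilon$ is small enough in terms of $L$ and $M$, then*

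$$M\,\big\|[F_1,F_M]_L\big\|_2^2\le CLM^{-1/6}.$$

*Proof.* For $M<32$ this follows from (A.3), so let $M\ge32$. Write $\delta_ug=g(\cdot+u)+g(\cdot-u)-2g$, and put

$$q(t)=\int\omega(u/L)^2\,(\delta_uF(t))^2\,du.$$

We first show that

$$\int q\,F_M^2\le CLM^{-2+4\beta}+o(1).\tag{A.7}$$

Split $F=F^\flat+F^\sharp$, where $F^\flat=F_{\le M/32}$, and let $M/2\le\eta\le2M$. Let $\Phi_1,\Phi_2,\Phi_3$ be the Fourier transforms at $\eta$ of

$$(\delta_uF^\flat)F^\sharp,\qquad(F^\sharp)^2,\qquad F^\sharp(\cdot+u)F^\sharp,$$

regarded as functions of $(u,\eta)$. When $u\eta$ is an integer, translation by $u$ does not change a transform at $\eta$. Also $G_u^{F^\flat}$ has spectrum in $[-M/8,M/8]$. Expanding the square therefore gives

$$\hat G_u(\eta)=2(\Phi_2-\Phi_1-\Phi_3)\qquad(u\eta\in\mathbb Z).$$

Measure each term by the seminorm

$$\Big(\int_{M/2}^{2M}\frac1\eta\sum_j\omega\big(j/(\eta L)\big)^2\,|\Phi(j/\eta,\eta)|^2\,d\eta\Big)^{1/2}.$$

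The left side has seminorm $o(1)$ by (4.2). By (A.6), (A.3), and Lemma A.1(ii) with $R=2$, the seminorm of $\Phi_3$ is at most $CL^{1/2}M^{-1+2\beta}$.

As functions of $u$, both $\omega(u/L)\Phi_1$ and $\omega(u/L)\Phi_2$ have spectrum inside $(-\eta/2,\eta/2)$. For them the sampling theorem replaces $\eta^{-1}\sum_j$ by $\int du$. So $\Phi_2$ obeys the same bound as $\Phi_3$, and the resulting bound on $\Phi_1$ implies

$$\int\omega(u/L)^2\,\big\|\big((\delta_uF^\flat)F^\sharp\big)_M\big\|_2^2\,du\le CLM^{-2+4\beta}+o(1).$$

Writing out the convolution shows that $\|(ag)_M-ag_M\|_2\le CM^{-1}\|a'\|_4\|g\|_4$. Here $(F^\sharp)_M=F_M$, and $\|(F^\flat)'\|_4\le CM^{1/2+\beta}$ by (4.1) and Bernstein's inequality. Moreover $\|(\delta_uF^\sharp)F_M\|_2\le CM^{-1+2\beta}$. Thus $((\delta_uF^\flat)F^\sharp)_M$ differs from $(\delta_uF)F_M$ by at most $CM^{-1+2\beta}$ in $L^2$. This proves (A.7).

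The function $q$ is small only near centers of approximate odd symmetry of $F$. We show that such points are sparse. Put

$$\|g\|_{(t)}^2=\int g(t+u)^2\omega(u/L)^2\,du,\qquad E(t)=\|F_1\|_{(t)}^2>0 .$$

Reflection about $t$ preserves this norm, and translation by $v$ increases it by a factor of at most $C(1+|v|)^{10}$. Hence convolution with a Schwartz function is bounded on it, uniformly in $t$ and $L$. Applying $\phi*$ to $F+F(2t-\cdot)-2F(t)$ gives

$$\|F_1+F_1(2t-\cdot)\|^2_{(t)}\le Cq(t).$$

Let $0<|\tau|\le1/16$. Use this bound at $t$ and at $t+\tau$, subtract, and reflect about $t$, to get

$$\|F_1(\cdot+2\tau)-F_1\|_{(t)}^2\le C\big(q(t)+q(t+\tau)\big).$$

We recover $\tau F_1$ from this difference by the multiplier $\tau\tilde\chi(\xi)/(e(2\tau\xi)-1)$, where $\tilde\chi(\xi)=\chi(\xi/2)-\chi(4\xi)$. These multipliers form a bounded set of Schwartz functions. Hence

$$\tau^2E(t)\le C\big(q(t)+q(t+\tau)\big).$$

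On an interval of length $1/16$, the function $E$ varies by a bounded factor. So for $\gamma>0$, the set $B=\{q\le\gamma^2E\}$ meets such an interval in a set of diameter at most $C\gamma$. It follows that $\|E1_B\|_2\le C\gamma^{1/2}\|E\|_2\le C\gamma^{1/2}L$. Using (A.7) off $B$ and the Cauchy–Schwarz inequality on $B$,

$$M\big\|[F_1,F_M]_L\big\|_2^2=M\int EF_M^2\le CL\big(\gamma^{-2}M^{-1+4\beta}+\gamma^{1/2}M^{2\beta}\big)+o(1).$$

Take $\gamma=M^{-2/5}$. □

We now cut out a window of length $L$ in which the unit scale is active. Put

$$R=L^{1/3},\qquad M_0=L^{21},\qquad M_1=L^{22}.$$

In the rest of the proof, sums over $M$ run over the dyadic numbers in $[1/32,M_1]$.

LEMMA A.3. *If $L$ is large and $\varepsilon$ is small enough in terms of $U$ and $L$, there is a real Schwartz function $g=\sum_Mg^{(M)}$ with the following properties. The spectrum of $g^{(M)}$ lies within $1/L$ of $\{M/2\le|\xi|\le2M\}$, and*

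$$\|g_1\|_4\ge\tfrac12,\qquad\|g^{(M)}\|_4\le CM^{-1/2+2\beta},\qquad M\|g^{(M)}\|_2^2\le CLM^{-1/7},\tag{A.8}$$

$$\Theta(g):=\iint_{[1/8,M_0]^2}\xi\xi'\,\big|\mathcal S_R\widehat{[g,g]_U}\big|^2\le CU^3L^{-1/7}.\tag{A.9}$$

*Proof.* Fix a real Schwartz function $\psi$ with spectrum in $[-1,1]$ and $\int\psi^4=1$. Put $\psi_y(t)=\psi((t-y)/L)$ and $F^*=\sum_MF_M$. The transforms of $F^*$ and $F$ agree on $\{1/32\le|\xi|\le M_1\}$. We first show that

$$\int\Theta(\psi_yF^*)\,\frac{dy}L\le CU^3L^{-1/7}.\tag{A.10}$$

Let $\Psi_y(t,t')=\psi_y(t)\psi_y(t')$ and $H=[F^*,F^*]_U$. With $u=t-t'$, write $H^{[r]}(t,t')=H(t-ru,t'-ru)$, and use the same notation for other functions. The transform of $H^{[r]}$ is $\hat H\circ S^r$. So $\mathcal S_R\widehat{\Psi_yH}$ is the transform of

$$\Psi_y\sum_{|r|\le R}H^{[r]}\ +\sum_{0<|r|\le R}\big(\Psi_y^{[r]}-\Psi_y\big)H^{[r]}.\tag{A.11}$$

At every point of the plane,

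$$\int\Psi_y^2\,\frac{dy}L\le1,\qquad\int\big|\Psi_y^{[r]}-\Psi_y\big|^2\,\frac{dy}L\le C\Big(\frac{ru}L\Big)^2 .$$

Consider a rectangle $[X,2X]\times[X',2X']\subset[1/8,M_0]^2$ with $X,X'$ dyadic. For $|r|\le R$, the spectrum of $\Psi_y^{[r]}$ has both coordinates at most $(2R+1)/L\le1/16$ in absolute value. On our rectangle, the transform of (A.11) therefore depends only on the values of $\hat H\circ S^r$ on the larger rectangle $[X/2,4X]\times[X'/2,4X']$. We bound the two parts of that transform in $L^2(d\xi\,d\xi'\,dy/L)$.

On the larger rectangle, (A.2) and (A.4) give $\mathcal S_R\hat H=\mathcal S_R\widehat{[F,F]_U}$, and there $\eta\ge\sqrt{XX'}$. By both parts of Lemma A.1, the first part has norm at most

$$CU^{1/2}R^{-1/4}(XX')^{-1/2+\beta}+o(1).$$

In the second part, (A.2) and (A.4) let us replace $H$ by $[F^*_{>X'/8},F^*_{>X/8}]_U$. By (A.1) and (A.3), its norm is at most

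$$CR^2L^{-1}U^{3/2}(XX')^{-1/2+\beta}.$$

Summing over rectangles bounds the left side of (A.10) by $CU^3L^{-1/6}M_0^{4\beta}+o(1)$. Since $M_0^{4\beta}\le L^{0.01}$, this proves (A.10).

Now put $m(y)=\|\psi_yF_1\|_4$, so that $\int m^4\,dy/L=1$. Consider

$$\sum_MM^{2-8\beta}\|\psi_yF_M\|_4^4+\frac1L\sum_MM^{8/7}\|\psi_yF_1\|_2^2\|\psi_yF_M\|_2^2+L^4\big\|(\psi_yF^*)_1-\psi_yF_1\big\|_4^4+\frac{L^{1/7}}{U^3}\Theta(\psi_yF^*).$$

Each of the four terms has integral at most $C$ against $dy/L$. For the first this follows from (4.1). For the second use Lemma A.2 and $\int\Psi_y^2\,dy/L\le C\omega(u/L)^2$. For the third apply Minkowski's inequality to

$$(\psi_yF^*)_1(t)-\psi_y(t)F_1(t)=\int\phi(v)\big(\psi_y(t-v)-\psi_y(t)\big)F^*(t-v)\,dv,$$

using $\|F^*\|_4\le C$. The fourth is (A.10).

Hence there is a $y$ with $m(y)>0$ at which the sum of the four terms is at most $Cm(y)^4$. Take $g^{(M)}=\psi_yF_M/m(y)$. Bernstein's inequality gives $m(y)\le C\|\psi_yF_1\|_2$, and the third term gives $\|g_1\|_4\ge1-C/L$. Both (A.8) and (A.9) follow. □

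*Completion of the proof.* We show that the function $g$ of Lemma A.3 cannot exist. Note that $\|g\|_4\le C$ by (A.8). Put

$$Y=\widehat{[g,g]_U},\qquad w(\xi)=1-\chi(8\xi),\qquad\rho(\xi)=\xi w(\xi).$$

The function $w$ is nondecreasing in $|\xi|$. It vanishes for $|\xi|\le1/8$ and equals 1 for $|\xi|\ge1/4$. Let $A^2$, $A_1^2$, and $A_0^2$ be the integrals of $|\rho(\xi)\rho(\xi')|\,|Y|^2$ over the respective regions

$$\mathbb R_+^2,\qquad\{\xi\xi'<0,\ \eta\ge1/4\},\qquad\{\xi\xi'<0,\ 0<\eta<1/4\}.$$

We prove three estimates, which together are contradictory.

*First estimate.* We claim that

$$A^2-A_1^2\le CU^2L^{-1/20}.\tag{A.12}$$

Expand $[g,g]_U$ into the terms $[g^{(M)},g^{(M')}]_U$. Each has spectrum in $\{M/4\le|\xi|\le4M,\ M'/4\le|\xi'|\le4M'\}$. By the $L^2$ bounds in (A.8), the norm of $|\xi\xi'|^{1/2}Y$ outside $[-M_0,M_0]^2$ is at most $CLM_0^{-1/14}=CL^{-1/2}$. By the $L^4$ bounds and (A.3), its norm inside that square is at most $CU^{1/2}M_0^{4\beta}$. Thus $A\le CU^{1/2}L^{0.01}$.

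On $\mathbb R_+^2$, the Cauchy–Schwarz inequality with (A.5), followed by (A.4), gives

$$\rho(\xi)\rho(\xi')\,|\mathcal S_RY-Y|^2\le w(\xi)w(\xi')\sum_{r\ne0}|\xi_r\xi_r'|\,|Y\circ S^r|^2\le\sum_{r\ne0}|\rho(\xi_r)\rho(\xi_r')|\,|Y\circ S^r|^2 .$$

The left side vanishes unless $\eta\ge1/4$. Since the sets $S^r\mathbb R^2_+$ are disjoint, its integral is at most $A_1^2$. The triangle inequality and (A.9) now give $A\le A_1+CU^{3/2}L^{-1/14}$. Together with the bound on $A$, this proves (A.12).

*Second estimate.* Because $g$ is real, we claim that

$$|A^2-A_1^2-A_0^2|\le C/U .\tag{A.13}$$

Since $|Y|$ is even, (A.2) gives

$$2(A^2-A_1^2-A_0^2)=\iint\rho(\xi)\rho(\xi')|Y|^2=U^2\iint\hat\omega(U\nu)\hat\omega(U\nu')\,\Gamma(\nu,\nu')\,\Gamma(-\nu,-\nu')\,d\nu\,d\nu',$$

where $\Gamma(\nu,\nu')=\int\rho(\xi)\,\hat g(\xi-\nu)\,\hat g(\nu'-\xi)\,d\xi$.

Write $\rho(\xi)=\xi-\hat k(\xi)$, with $k$ an odd Schwartz function. Let $J_v$ be the Fourier transform of $g(\cdot-v/2)\,g(\cdot+v/2)$. Then $J_v=J_{-v}$ and $\|J_v\|_2\le\|g\|_4^2\le C$. The substitution $\xi\mapsto\nu+\nu'-\xi$ evaluates the part of $\Gamma$ coming from $\xi$. Fourier inversion and the oddness of $k$ evaluate the rest. The result is

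$$\Gamma(\nu,\nu')=\frac{\nu+\nu'}2\,J_0(\nu'-\nu)+i\int k(v)\sin\big(\pi(\nu+\nu')v\big)\,J_v(\nu'-\nu)\,dv .$$

Hence the integral of $|\Gamma|^2$ over $[-1/U,1/U]^2$ is at most $CU^{-3}$. This proves (A.13).

*Third estimate.* We claim that

$$\|g_1\|_4^2\le C(A_0+1/U).\tag{A.14}$$

Let $\lambda$ be the measure with transform $w$, which is a point mass minus a Schwartz function. Put $h=\lambda*g$ and

$$p(t)=\iint\omega\big((v-v')/U\big)\,g(t-v)\,g(t-v')\,d\lambda(v)\,d\lambda(v').$$

Since $\omega$ is Lipschitz and $\omega(0)=1$, we have $\|p-h^2\|_2\le C/U$. Moreover,

$$\hat p(\eta)=\int w(\xi)\,w(\eta-\xi)\,Y(\xi,\eta-\xi)\,d\xi .$$

For $0<\eta<1/4$ the integrand vanishes unless $\xi(\eta-\xi)<0$. Also $\int w(\xi)w(\eta-\xi)\,|\xi(\eta-\xi)|^{-1}d\xi\le C$. By the Cauchy–Schwarz inequality and the evenness of $|\hat p|$, the norm of $\hat p$ in $L^2[-1/4,1/4]$ is at most $CA_0$.

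The function $\omega(\cdot/4)$ has spectrum in $[-1/4,1/4]$, so

$$\|h^2*\omega(\cdot/4)\|_2\le C(A_0+1/U).$$

Finally $g_1=\phi*h$, whence $g_1^2\le C\,|\phi|*h^2\le C\,h^2*\omega(\cdot/4)$. This proves (A.14).

By (A.12) and (A.13), $A_0^2\le C/U+CU^2L^{-1/20}$. With (A.8) and (A.14) we obtain

$$\tfrac14\le CU^{-1/2}+CUL^{-1/40}.$$

Choose $U$ and then $L$ so large that this is false, and then $\varepsilon$ so small that Lemma A.3 applies. None of these choices depends on $F$. This proves the proposition. □
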